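# Entropy-Controlled Schrödinger Bridges Are Cheap and Exponentially Rough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-controlled flow matching restricts a generative trajectory by a budget $\frac{d}{dt}\mathcal H(\mu_t)\ge-\lambda$, and has been interpreted as a Schrödinger bridge subject to that budget. We ask what this bridge looks like when the budget binds and the noise level $\varepsilon$ is small. For smooth endpoints in any dimension, we prove that minimizers exist and that the budget adds only $\Theta(1)$ nats to a relative entropy of order $1/\varepsilon$. The saving comes from oscillations that become finer as the target is approached. Every minimizer satisfies $\mathrm{KL}(\mu_{1-s}\|\mu_1)\asymp s$, in place of the $O(s^2)$ of a smooth flow, until the remaining time $s$ reaches $e^{-\Theta(1/\varepsilon)}$. We prove both bounds on this scale. Consequently, the velocity and the score of every minimizer have Lipschitz constants at least $e^{(c-o(1))/\varepsilon}$, with an explicit $c>0$, even between two isotropic Gaussians.

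## 1 Introduction

Flow and diffusion generators carry a source $\mu_0$ to a target $\mu_1$ along a curve of probability measures. Maduabuchi's entropy-controlled flow matching (ECFM) [1] limits how quickly this curve may concentrate. It requires the differential entropy to satisfy

$$\frac{d}{dt}\mathcal H(\mu_t)\ge-\lambda. \tag{1}$$

The same paper presents the method as a Schrödinger bridge that carries this budget. We ask what the budget does to the bridge: **how much relative entropy does it cost, and how regular is the optimal trajectory?**

**Optimal transport as the small-noise limit.** Between smooth endpoints, the action of an unconstrained bridge exceeds that of the Wasserstein geodesic by $O(\varepsilon^2)$ [2]. Entropy is concave along the geodesic [3], so it falls fastest on arrival, and a binding budget is violated near $t=1$. The obvious remedy is to bend the whole trajectory so that it compresses earlier. Between Gaussians this keeps the velocity linear, and it costs order $1/\varepsilon$ nats.

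**Our idea: storing entropy in oscillations.** Short-wavelength ripples lower the entropy while hardly moving any mass. A trajectory can create them early and flatten them late, when the entropy they return offsets the compression. We show that this is much cheaper than bending. We then use high-frequency perturbations to show how slowly an optimal trajectory gives up this strategy.

**Contributions.**

- **Existence and price.** Minimizers exist, and the budget costs $\Theta(1)$ nats (Sec. 2.3).
- **An exponentially thin terminal layer.** The oscillations persist until the remaining time is $e^{-c/\varepsilon}$, and have lost their leading-order effect by $e^{-C/\varepsilon}$ (Sec. 2.4).
- **Exponential roughness.** The optimal velocity and score have exponentially large Lipschitz constants (Sec. 2.5).
- **Concentration of the multiplier.** We compute the limiting mass of the Lagrange multiplier at the terminal time (Sec. 2.6).

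**Relation to earlier work (what is new).** The paper [1] passes between its noiseless objective and the bridge under a "matched gauge" assumption, which treats a Fisher-information correction as constant. It then identifies the optimizer with the ordinary bridge. We keep that correction, use none of the theorems of [1], and find that the two bridges differ.

Chaintron, Conforti and Reygner [4] give optimality conditions for bridges with constraints on every marginal. Daudin [5] and Chaintron and Conforti [6] prove regularity of optimal controls under such constraints. These results assume that the constraint has a regular first variation on the space of measures, which excludes entropy.

The closest mechanism we know is that of Liu, Pego and Slepčev [7], who use microdroplets to satisfy incompressibility at no extra transport cost. Their problem has no noise to select a length scale. Refinement towards a boundary recalls the branching construction of Kohn and Müller [8].

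We borrow two tools. Perturbation by a time-dependent heat flow comes from Baradat and Monsaingeon [9], who use it to reprove Léonard's concavity of entropy along bridges [10]. The fourth-moment bound on the score in Lemma E.1 is of Lions–Villani type [11].

**Roadmap.** Sec. 2 states the results and sketches the arguments. The Appendix contains the complete proofs.

## 2 Theory

### 2.1 Setup and notation

**Entropy and information.** We work on $\mathbb R^d$, $d\ge1$, with horizon $1$, and identify measures with their densities. Put
$$\mathcal H(\mu)=-\int\mu\log\mu,\qquad \mathcal I(\mu)=\int|\nabla\log\mu|^2\mu .$$
This is the sign convention of the main text of [1]. The opposite convention amounts to reversing time.

**Standing assumptions.**

- **(S1) Target.** $\mu_1=e^{-V}$, where $V\in C^3$ has bounded second and third derivatives, and $\int e^{c|x|^2}d\mu_1<\infty$ for some $c>0$.
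- **(S2) Source.** $\mu_0=(\nabla\psi)_\#\mu_1$, where $\psi\in C^3$ is uniformly convex and has bounded second and third derivatives.
- **(S3) Binding budget.** $\lambda_-<\lambda<\lambda_+$, where
$$\lambda_-=\mathcal H(\mu_0)-\mathcal H(\mu_1),\qquad \lambda_+=\int(\Delta\psi-d)\,d\mu_1 .$$

Every pair of nondegenerate Gaussians satisfies (S1)–(S2). No path satisfies (1) when $\lambda<\lambda_-$. The Wasserstein geodesic $(\bar\mu_t)$ satisfies it exactly when $\lambda\ge\lambda_+$.

**Constants.** Set
$$\delta=\lambda_+-\lambda,\qquad \mathcal I_1=\mathcal I(\mu_1),\qquad D=\max_t\big[\mathcal H(\bar\mu_t)-\mathcal H(\mu_1)-\lambda(1-t)\big]>0 .$$
The positive constants $c,C,s_0,\varepsilon_0$ depend only on $d,V,\psi,\lambda$. A subscript, as in $C_a$, marks further dependence. Throughout, $0<\varepsilon\le\varepsilon_0\le1$.

### 2.2 The entropy-controlled bridge

**Primal formulation.** Let $\mathcal A$ be the set of narrowly continuous solutions of $\partial_t\mu+\nabla\cdot(\mu v)=0$ from $\mu_0$ to $\mu_1$ with finite action
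$$\mathcal J(\mu,v)=\frac12\int_0^1\Big(\int|v_t|^2d\mu_t+\varepsilon^2\mathcal I(\mu_t)\Big)dt .$$
Entropy is absolutely continuous along these paths. Let $\mathcal A_\lambda$ consist of those that satisfy (1) almost everywhere. We study

$$\boxed{\ \min_{(\mu,v)\in\mathcal A_\lambda}\mathcal J(\mu,v).\ } \tag{2}$$

**Relative-entropy interpretation.** Let $\mathbf R$ be the law of $dX=\sqrt{2\varepsilon}\,dW$ started from $\mu_0$. Let $\mathbf P$ be the law with added drift $v+\varepsilon\nabla\log\mu_t$. Girsanov's formula gives [12]
$$\mathrm{KL}(\mathbf P\|\mathbf R)=\frac{\mathcal J(\mu,v)}{2\varepsilon}+\frac{\lambda_-}{2}.$$
The price of the budget in nats is therefore
$$\mathsf P_\varepsilon=\frac1{2\varepsilon}\Big(\inf_{\mathcal A_\lambda}\mathcal J-\inf_{\mathcal A}\mathcal J\Big).$$

### 2.3 Existence and price

**Theorem 1 (Bounded price).** *Under (S1)–(S3), problem (2) has a minimizer, and*
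$$D-C\sqrt\varepsilon\le\mathsf P_\varepsilon\le C .$$
*Along every minimizer the entropy is concave in time, and*
$$\sup_tW_2(\mu_t,\bar\mu_t)\le C\sqrt\varepsilon,\qquad \frac c\varepsilon\le\int_0^1\mathcal I(\mu_t)\,dt\le\frac C\varepsilon .$$

*Proof sketch.* The budget implies the ceiling $\mathcal H(\mu_t)\le\mathcal H(\mu_1)+\lambda(1-t)$. Minimizers under the ceiling have concave entropy, so they satisfy the budget. Ripples of wavelength $\sqrt{\varepsilon(1-t)}$ meet the ceiling with excess action $O(\varepsilon)$, and Cauchy–Schwarz gives the lower bound. See App. B.

**Interpretation.** Entropy is $W_2$-continuous on nondegenerate Gaussians. Since $D>0$, a feasible Gaussian path stays a fixed distance from the geodesic, and by (B.2) it pays at least $c/\varepsilon$ nats. For small $\varepsilon$, the optimal bridge between Gaussians is therefore not Gaussian.

### 2.4 The terminal layer

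For a minimizer, write $K(s)=\mathrm{KL}(\mu_{1-s}\|\mu_1)$.

**Theorem 2 (Depth of the layer).** *Under (S1)–(S3), every minimizer satisfies $W_2(\mu_{1-s},\mu_1)\le Cs$ and $K(s)\le Cs$ for $s\le s_0$. Moreover:*

1. ***(Persistence).*** *For each $\beta>0$ there are $s_\beta,\varepsilon_\beta>0$ such that*
$$\frac{K(s)}s\ \ge\ \delta-\beta-(2\mathcal I_1+\beta)\,\varepsilon\log\frac1s\qquad(0<s\le s_\beta,\ \varepsilon\le\varepsilon_\beta).$$
2. ***(Termination).*** *For each $a>0$ there is $C_a$ such that*
$$\frac{K(s)}s\le a\qquad(0<s\le e^{-C_a/\varepsilon}).$$

*Proof sketch.* The constraint has a multiplier $\theta$, a measure in the variable $s$, which bends the macroscopic trajectory. If $\theta$ carried more than about $2\varepsilon$ per unit of $\log s$, a new ripple would lower the action. The bending is therefore too slow to remove the linear term of $K$ before $\log(1/s)$ is of order $1/\varepsilon$.

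Conversely, while the linear term persists, a truncated second moment of $\log(\mu_{1-s}/\mu_1)$ must decay polynomially in $s$. Each halving of this moment uses at least $c\varepsilon$ of a measure with bounded total mass. See Apps. C–E.

### 2.5 Exponential roughness

**Corollary 3.** *For any choice of minimizers, let $L_\varepsilon\in[0,\infty]$ be either $\operatorname{ess\,sup}_t\operatorname{Lip}(v_t)$ or $\sup_t\operatorname{Lip}(\nabla\log\mu_t)$. Then*
$$\liminf_{\varepsilon\to0}\ \varepsilon\log L_\varepsilon\ \ge\ \frac{\lambda_+-\lambda}{4\,\mathcal I(\mu_1)} .$$

The proof is in App. F.

**Example.** Take $\mu_0=\mathcal N(0,I_d)$ and $\mu_1=\mathcal N(0,\frac14I_d)$. Then $\lambda_-=d\log2$, $\lambda_+=d$ and $\mathcal I_1=4d$. The unconstrained bridge has a linear velocity. Any budget $\lambda\in(d\log2,d)$ forces
$$L_\varepsilon\ge\exp\Big(\frac{1-\lambda/d-o(1)}{16\,\varepsilon}\Big).$$

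**Relevance to generative models.** A model class whose Lipschitz constants grow polynomially in $1/\varepsilon$ contains no exact minimizer for small $\varepsilon$. The corollary does not exclude approximating the optimal value within such a class.

### 2.6 Concentration of the multiplier

The measure $\theta$ is constructed in Lemma C.1. Formally, it is the time derivative of the multiplier $\eta(t)$ in [1].

**Corollary 4.** *For small $\varepsilon$, every minimizer saturates the budget on a terminal interval of positive length. As $\varepsilon\to0$,*
$$\theta\big((0,\varepsilon^{1/4}]\big)\to\delta/\mathcal I_1 .$$

The proof is in App. F.

## 3 Conclusion

A binding entropy budget costs a small-noise Schrödinger bridge only a bounded number of nats, but it forces structure at exponentially small scales. The logarithmic depth of the terminal layer has exact order $1/\varepsilon$. We do not determine its sharp constant, the limit of $\mathsf P_\varepsilon$, or whether minimizers are unique.

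# Appendix

## A. Preliminaries

### A.1. Conventions and standard facts

We reverse time, setting $s=1-t$. A *path* $(\rho_s,v_s)$ has finite action and runs from $\gamma:=\mu_1$ to $\mu_0$. Dots denote $s$-derivatives. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the density under discussion, and $\|\cdot\|_2$ refers to $L^2(0,1)$. Put
$$S=\nabla\log\rho_s,\qquad H=\mathcal H(\rho_s),\qquad I=\|S\|^2,\qquad E=\|v\|^2+\varepsilon^2I,$$
$$M=\int|x|^2\rho_s,\qquad B=\int V\rho_s,\qquad K=B-H,\qquad \ell(s)=\mathcal H(\gamma)+\lambda s .$$
Tildes mark the same quantities for a competitor. The budget reads $\dot H\le\lambda$ and implies the *ceiling* $H\le\ell$.

We use the following standard facts. For (F1) and (F2), see [13, Chs. 8–10].

- **(F1)** $W_2(\rho_s,\rho_{s'})\le\int_s^{s'}\|v\|$. The continuity equation can be tested against $C^1$ functions whose gradient grows at most linearly and whose time derivative grows at most quadratically. Paths of bounded action are compact for narrow convergence at every time, and the action is lower semicontinuous.
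- **(F2)** Along a path, $H$ is absolutely continuous and $\dot H=-\langle S,v\rangle$.
- **(F3)** $\mathcal H$ is upper semicontinuous along narrowly convergent sequences with bounded second moments. It is continuous if the Fisher informations are also bounded, by the Rellich and Sobolev theorems for $\sqrt\rho$.
- **(F4)** $\mathcal I(\rho)\ge d^2/\int|x|^2\rho$. For $P_h=e^{h\Delta}$, one has $\partial_h\mathcal H(P_h\rho)=\mathcal I(P_h\rho)\le d/(2h)$.
- **(F5)** The relative Fisher information $\mathcal I(\rho|\gamma)=\|S+\nabla V\|^2$ is lower semicontinuous. The HWI inequality [14] gives
$$\mathrm{KL}(\rho\|\gamma)\le W_2(\rho,\gamma)\sqrt{\mathcal I(\rho|\gamma)}+CW_2^2(\rho,\gamma).$$

If $\tilde\rho_s=(\Phi_s)_\#\rho_s$ for diffeomorphisms $\Phi_s$, then
$$\begin{gathered}\tilde v\circ\Phi=\nabla\Phi\,v+\partial_s\Phi,\qquad \tilde S\circ\Phi=(\nabla\Phi)^{-\top}(S-\nabla\log\det\nabla\Phi),\\ \tilde H=H+\int\rho\,\log\det\nabla\Phi .\end{gathered} \tag{A.1}$$

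### A.2. Heat-flow perturbations

For a vector field $u\in L^2(\rho)$, put $\rho^h=P_h\rho$ and $u^h=P_h(\rho u)/\rho^h$. Norms of such fields are taken in $L^2(\rho^h)$. Note that $S^h=\nabla\log\rho^h$, and write $I^h=\mathcal I(\rho^h)$.

**Lemma A.1.** *One has $\|u\|^2-\|u^h\|^2=2\int_0^h\|\nabla u^r\|^2dr$. In particular,*
$$\Gamma(s,h):=\tfrac12\big(E-\|v^h\|^2-\varepsilon^2I^h\big)=\int_0^h\big(\|\nabla v^r\|^2+\varepsilon^2\|\nabla S^r\|^2\big)dr . \tag{A.2}$$
*Let $h(s)\ge0$ be absolutely continuous and $\tilde\rho_s=\rho_s^{h(s)}$. On any interval where $\dot h^2I^h$ is integrable, $\tilde\rho$ has a velocity $\tilde v$ with*
$$\|\tilde v\|^2+\dot h^2I^h=\|v^h\|^2+2\dot h\,\dot{\tilde H}. \tag{A.3}$$

*Proof.* Direct calculation gives $(\partial_h-\Delta)(\rho^h|u^h|^2)=-2\rho^h|\nabla u^h|^2$. Integrate against spatial cutoffs. Jensen's inequality and Fatou's lemma give $\|u^h\|\to\|u\|$ as $h\to0$, which proves the first claim.

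For (A.3), take $\tilde v=v^h-\dot hS^h$. By (F2), $\dot{\tilde H}=-\langle S^h,v^h\rangle+\dot hI^h$. Expanding $\|\tilde v\|^2$ finishes the proof. ∎

## B. Existence and Price

### B.1. Excess action

Let $X_s=(1-s)x+s\nabla\psi$, $\bar\rho_s=(X_s)_\#\gamma$ and $\bar v_s=(\partial_sX_s)\circ X_s^{-1}$. By (S2), uniformly in $s$, the map $X_s$ is bi-Lipschitz and the functions $\log\det\nabla X_s$ and $\nabla\cdot\bar v_s$ are Lipschitz. By (A.1), $\mathcal I(\bar\rho_s)\le C$, and $\bar H(s)=\mathcal H(\bar\rho_s)$ is smooth and concave with $\bar H'(0)=\lambda_+$.

Define $\varphi$ by $\varphi_s\circ X_s=\psi-\frac12|x|^2+\frac s2|\nabla\psi-x|^2$. Then $\nabla\varphi=\bar v$ and $\partial_s\varphi+\frac12|\bar v|^2=0$. Testing the continuity equation against $\varphi$ gives, for every path,
$$\mathcal J(\rho)=\tfrac12W_2^2(\mu_0,\mu_1)+\mathcal X(\rho),\qquad \mathcal X(\rho):=\tfrac12\int_0^1\big(\|v-\bar v\|^2+\varepsilon^2I\big)ds . \tag{B.1}$$
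The curve $(X_s^{-1})_\#\rho_s$ starts at $\gamma$ and has speed at most $C\|v-\bar v\|$. Hence
$$\sup_sW_2(\rho_s,\bar\rho_s)\le C\sqrt{\mathcal X(\rho)} . \tag{B.2}$$

### B.2. A branching competitor

**Lemma B.1.** *Some path satisfies $H\le\ell$ and $\mathcal X\le C\varepsilon$.*

*Proof.* The functions $\chi_j(s)=(1-|\log_4(1/s)-j|)_+$, $j\ge0$, sum to $1$ on $(0,1]$, and at most two are nonzero at any point. For a constant $A$ chosen below, put
$$r(s)=A\sqrt s\,(1-s),\qquad f_s(y)=r(s)\sum_j\chi_j(s)\cos(2^jy),$$
$$q_s=\frac{e^{f_s}}{\operatorname{av}e^{f_s}},\qquad \Xi_s(y)=\int_0^y(q_s-1),$$
where $\operatorname{av}$ is the average over a period.

For $s\in[4^{-j-1},4^{-j}]$, the function $q_s$ has period $2\pi2^{-j}\le C\sqrt s$, and
$$c\le q\le C,\qquad |q-1|\le C\sqrt s,\qquad|\partial_sq|\le C/\sqrt s,\qquad|\partial_yq|\le C .$$
Both $q-1$ and $\partial_sq$ have mean zero, so $|\Xi|\le Cs$ and $|\partial_s\Xi|\le C$. Define
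$$\Phi_s(x)=x+\sqrt\varepsilon\,\Xi_s(x_1/\sqrt\varepsilon)\,e_1,\qquad \rho_s=(X_s\circ\Phi_s)_\#\gamma .$$
The endpoints are correct. By (A.1), $|v-\bar v|\le C\sqrt\varepsilon$ and $I\le C/\varepsilon$, so $\mathcal X\le C\varepsilon$.

It remains to check the ceiling. Some $\chi_j(s)$ is at least $\frac12$, so $\operatorname{av}|f|\ge\operatorname{av}(f\cos2^jy)\ge r/4$. Since $\operatorname{av}f=0$, this gives $\operatorname{av}f_+\ge r/8$. The inequality $e^f\ge1+f+\frac12f_+^2$ then gives $\operatorname{av}e^f\ge1+r^2/128$.

Also $\det\nabla\Phi_s=q_s(x_1/\sqrt\varepsilon)$, $|\Phi_s-x|\le C\sqrt\varepsilon\,s$, and $|\int\cos(kx_1)\,d\gamma|\le\sqrt{\mathcal I_1}/k$. Thus (A.1) yields
$$H(s)\le\bar H(s)-\log\big(1+r(s)^2/128\big)+C_A\sqrt\varepsilon\,s .$$
By (S3), $\bar H-\ell\le-cs$ on some interval $[s_1,1]$ with $s_1<1$. By concavity, $\bar H-\ell\le\delta s$ everywhere. Choose $A$ so that the logarithm is at least $2\delta s$ on $(0,s_1]$, and then take $\varepsilon_0$ small. ∎

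### B.3. The ceiling and the budget have the same minimizers

**Lemma B.2.** *The action has a minimizer under the ceiling. For each such minimizer, $H$ is concave and $\{H=\ell\}=[0,s^*]$ for some $s^*\in[0,1)$. These are exactly the minimizers of (2).*

*Proof.* Take a minimizing sequence that converges as in (F1). By Fatou's lemma, for almost every $s$ some subsequence has bounded Fisher information at time $s$. By (F3), the limit satisfies $H(s)\le\ell(s)$ at these times, and by continuity at all times. This proves existence.

Let $b\ge0$ be smooth with compact support in $\{H<\ell\}\cap(0,1)$. Apply Lemma A.1 with $h=\alpha b$. By (F3), (F4) and Dini's theorem, $\tilde H\to H$ uniformly as $\alpha\downarrow0$, so $\tilde\rho$ satisfies the ceiling for small $\alpha$. By (A.2)–(A.3),
$$0\le\mathcal J(\tilde\rho)-\mathcal J(\rho)\le-\alpha\int\ddot b\,\tilde H .$$
Hence $H$ is concave on each component of $\{H<\ell\}$. No component can then have $H=\ell$ at both ends. Since $H(0)=\ell(0)$ and $H(1)<\ell(1)$, the contact set is an interval $[0,s^*]$.

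The right derivative of $H$ at $s^*$ is at most $\lambda$. So $H$ is concave on $[0,1]$ and $\dot H\le\lambda$. Since the budget implies the ceiling, the last claim follows. ∎

### B.4. Proof of Theorem 1

By Lemmas B.1–B.2, minimizers exist, have concave entropy, and satisfy $\mathcal X\le C\varepsilon$. This gives the upper bounds on $\mathsf P_\varepsilon$ and $\int I$, and (B.2) gives the bound on $W_2$.

Next, (F2) and integration by parts give
$$\dot H-\dot{\bar H}=-\langle S,v-\bar v\rangle+\int(\nabla\cdot\bar v)(\rho_s-\bar\rho_s).$$
The last term is $O(\sqrt\varepsilon)$. The function $H-\bar H$ vanishes at both endpoints and is at most $-D$ somewhere. Therefore
$$2D-C\sqrt\varepsilon\le\Big(\int I\Big)^{1/2}\Big(\int\|v-\bar v\|^2\Big)^{1/2}\le\frac{\mathcal X}{\varepsilon}.$$
Since $\int\|v-\bar v\|^2\le C\varepsilon$, this gives $\int I\ge c/\varepsilon$. Since $\mathcal X(\bar\rho)\le C\varepsilon^2$, it also gives $\mathsf P_\varepsilon\ge D-C\sqrt\varepsilon$. ∎

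**Output used next.** From now on $(\rho,v)$ is any minimizer. Competitors need only satisfy the ceiling.

## C. Optimality Conditions

### C.1. The multiplier

For a path $\tilde\rho$ and $y\in W^{1,2}_0(0,1)$, define
$$L_{\tilde\rho}(y)=-\frac1d\int_0^1\Big[y\big(\|\tilde v\|^2-\varepsilon^2\tilde I\big)+\tfrac12\dot y\,\dot{\tilde M}\Big]ds .$$

**Lemma C.1.** *If $\mathcal J(\tilde\rho)\le C$, $|y|\le1$ and $\tilde H-y\le\ell$, then*
$$\mathcal J(\rho)\le\mathcal J(\tilde\rho)+L_{\tilde\rho}(y)+C\|\dot y\|_2^2 . \tag{C.1}$$
*There is a nonnegative Radon measure $\theta$ on $(0,1)$, carried by $(0,s^*]$, such that $L_\rho(y)=\int y\,d\theta$.*

*Proof.* Dilate $\tilde\rho_s$ by $e^{z(s)}$, where $z=-y/d$. This lowers the entropy by $y$, so the new path satisfies the ceiling. Its action is
$$\frac12\int\Big[e^{2z}\big(\|\tilde v\|^2+\dot z\dot{\tilde M}+\dot z^2\tilde M\big)+\varepsilon^2e^{-2z}\tilde I\Big]ds .$$
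Expanding, with $\|z\|_\infty\le\|\dot z\|_2$ and $\|\tilde M\|_\infty+\|\dot{\tilde M}\|_2\le C$, proves (C.1).

Now take $\tilde\rho=\rho$ and scale $y$ to zero. This shows that $L_\rho(y)\ge0$ when $y\ge0$, and that $L_\rho(y)=0$ when $y$ has compact support in $(s^*,1)$. A nonnegative distribution is a measure. The representation extends to $W_0^{1,2}$ by approximating $y_\pm$ with $(y_\pm-1/n)_+$. ∎

Consider deformations $\Phi_s=x+\alpha b(s)\zeta(x)$, where $b\in C_c^\infty(0,1)$ and $\zeta\in C^2$ has bounded first and second derivatives. Put $\tilde\rho=\Phi_\#\rho$, $y=\tilde H-H$, and
$$U^2=\int\Big(\|\tilde v\circ\Phi-v\|^2+\varepsilon^2\|\tilde S\circ\Phi-S\|^2+\|\Phi-x\|^2\|v\|^2\Big)ds .$$
By (A.1) and (F1), both $U$ and $\|\dot y\|_2$ are $O(\alpha)$. Since
$$\tfrac12(\dot{\tilde M}-\dot M)=\langle\Phi,\tilde v\circ\Phi-v\rangle+\langle\Phi-x,v\rangle,$$
Cauchy–Schwarz gives $|L_{\tilde\rho}(y)-L_\rho(y)|\le CU\|\dot y\|_2$. For small $|\alpha|$, (C.1) therefore gives
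$$0\le\mathcal J(\tilde\rho)-\mathcal J(\rho)+\int y\,d\theta+C\big(U\|\dot y\|_2+\|\dot y\|_2^2\big). \tag{C.2}$$

### C.2. First variations

**Lemma C.2.** *Let $w(s)=\int\Delta V\,\rho_s$. There is a function $R$ with $|R|\le C(1+E)$ such that, in distributions,*
$$\ddot B=w\,\theta+R,\qquad \frac d{ds}\big(\|v\|^2-\varepsilon^2I\big)=2\lambda\,\theta . \tag{C.3}$$

*Proof.* Take $\zeta=\nabla V$ in (C.2). Both signs of $\alpha$ are allowed, so the first-order term vanishes. Using $\dot B=\langle\nabla V,v\rangle$, this reads
$$\int(\dot b\dot B+bR)\,ds+\int bw\,d\theta=0,\qquad R=\langle v,\nabla^2V\,v\rangle-\varepsilon^2\langle S,\nabla^2V\,S+\nabla\Delta V\rangle .$$

For the second identity, apply (C.1) to $\tilde\rho_s=\rho_{s+\alpha b(s)}$ and $y=\alpha\lambda b$. A change of variables gives $L_{\tilde\rho}(b)\to L_\rho(b)$ and
$$\mathcal J(\tilde\rho)=\mathcal J(\rho)+\frac\alpha2\int\dot b\,\big(\|v\|^2-\varepsilon^2I\big)+o(\alpha).$$
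Again the first-order term in (C.1) must vanish. ∎

### C.3. Bounds at every scale

**Lemma C.3.** *Put $\Theta=\theta-\ddot H$, a nonnegative measure. There is $s_0>0$ such that $\Theta((0,s_0])\le C$ and, for $s\le s_0$,*
$$K(s)\le Cs,\qquad\int_0^sE\le Cs,\qquad W_2(\rho_s,\gamma)\le Cs . \tag{C.4}$$

*Proof.* We decrease $s_0$ as needed, independently of $\varepsilon$.

**Step 1 (the multiplier).** Concavity and the ceiling give $H(s)-H(0)\ge\lambda_-s$, and $-C\le\dot H\le\lambda$ on $(0,\frac12]$. This bounds the mass of $-\ddot H$.

We have $w(0)=\mathcal I_1$ and $W_2(\rho_s,\gamma)\le C\sqrt s$. So $w\ge\mathcal I_1/2$ on some interval $(0,2s_0]$. Since $\|\dot B\|_2\le C$, there is $s_1\in(s_0,2s_0)$ with $|\dot B(s_1)|\le C$. By (C.3), for almost every $s<s_1$,
$$\dot B(s)=-\int_{(s,s_1]}w\,d\theta+O(1).$$
But $K\ge0$ gives $B(s)-B(0)\ge H(s)-H(0)\ge\lambda_-s$. Letting $s\to0$ shows that $\theta((0,s_1])\le C$. Hence $|\dot B|\le C$ and $K(s)\le Cs$ on $(0,s_0]$.

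**Step 2 (Fisher information).** For small $\sigma$, apply Lemma A.1 with $h(s)=\varepsilon\min(s,\sigma-s)_+$. On $[0,\sigma]$,
$$\tilde H\le\int V\tilde\rho_s\le B+Ch\le\ell+C_1s .$$
There $\dot h^2=\varepsilon^2$, so (A.3) gives $\tilde E\le\|v\|^2+2\dot h\dot{\tilde H}$. Thus
$$\mathcal J(\tilde\rho)-\mathcal J(\rho)+\frac{\varepsilon^2}2\int_0^\sigma I\le\varepsilon\big(2\tilde H(\sigma/2)-H(0)-H(\sigma)\big)\le C\sigma .$$
Use (C.1) with $y=C_1\min(s,2\sigma-s)_+$. Since $\tilde M-M=2dh$ and $\int\dot y\dot h=0$, we have $L_{\tilde\rho}(y)=\int y\,d\theta+O(\sigma)=O(\sigma)$. Also $\|\dot y\|_2^2\le C\sigma$. Hence $\varepsilon^2\int_0^\sigma I\le C\sigma$.

**Step 3 (kinetic energy).** By (C.3), the function $\|v\|^2-\varepsilon^2I$ has variation at most $C$ on $(0,s_0]$. Its mean is also bounded, so it is bounded by $C$. With Step 2, this proves the bound on $\int_0^sE$. The bound on $W_2$ follows from (F1). ∎

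**Output used next.** Lemma C.3 proves the opening assertions of Theorem 2. Its bounds hold however small $s$ is relative to $\varepsilon$.

## D. Persistence

### D.1. Second variation

Write $\hat\rho_s(k)=\int e^{ikx_1}\rho_s$.

**Lemma D.1.** *For $b\in C_c^\infty(0,1)$ and $k\ge1$, put*
$$N^2=\int\Big(\frac{\dot b^2}{k^2}+\varepsilon^2k^2b^2+3b^2E\Big)ds,\qquad Y=\Big\|\frac d{ds}\big(b\,\hat\rho_s(k)\big)\Big\|_2 .$$
*Then, with $C$ independent of $b$ and $k$,*
$$\int b^2d\theta\le N^2+C(NY+Y^2). \tag{D.1}$$

*Proof.* In (C.2), take $\zeta=k^{-1}\sin(kx_1+\phi)\,e_1$. Write $\mathsf c,\mathsf s$ for the cosine and sine of $kx_1+\phi$. By (A.1), only the first components of the velocity and score change:
$$\tilde v_1\circ\Phi=(1+\alpha b\mathsf c)v_1+\frac{\alpha\dot b\,\mathsf s}{k},\qquad \tilde S_1\circ\Phi=\frac{S_1}{1+\alpha b\mathsf c}+\frac{\alpha bk\,\mathsf s}{(1+\alpha b\mathsf c)^2}.$$
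Also $y=\int\rho_s\log(1+\alpha b\mathsf c)$. Thus $U\le C|\alpha|N$ and $\|\dot y\|_2\le|\alpha|Y+O(\alpha^2)$.

Average over the phase $\phi\in[0,2\pi]$. Up to terms of order $\alpha^3$:

- the squared velocity increases by $\frac{\alpha^2}2(b^2v_1^2+\dot b^2/k^2)$;
- the squared score increases by $\frac{\alpha^2}2(3b^2S_1^2+b^2k^2)$;
- the function $y$ averages to $-\alpha^2b^2/4$.

The averaged action therefore increases by at most $\alpha^2N^2/4+O(|\alpha|^3)$. Average (C.2), divide by $\alpha^2/4$, and let $\alpha\to0$. ∎

### D.2. The multiplier grows only logarithmically

**Lemma D.2.** *For each $\beta>0$ there are $r_\beta,C_\beta>0$ such that*
$$\theta([s,r])\le(2+\beta)\,\varepsilon\log\frac1s+C_\beta r^{1/3}\qquad(0<s<r\le r_\beta). \tag{D.2}$$

*Proof.* For $\omega(x)=xe^{-x}$, the radial ground state of the hydrogen atom,
$$\int_0^\infty(\omega'^2+\omega^2)\,dx=\frac12,\qquad\int_0^\infty\omega^2\,\frac{dx}x=\frac14 .$$
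Fix a small $\eta>0$. By approximation and scaling, choose a smooth $\omega$ supported in some interval $[1/\Lambda,\Lambda]$ with
$$\int\omega^2\frac{dx}x=1,\qquad\int(\omega'^2+\omega^2)\,dx\le2+\eta .$$
Constants in this proof may depend on $\eta$. For $\sigma\le s_0/\Lambda$, put
$$b(s)=\omega(s/\sigma),\qquad k_0=\min\{\sigma^{-2/3},(\varepsilon\sigma)^{-1/2}\}\ge\sigma^{-1/2}.$$
Let $\operatorname{av}$ now denote the average over $k\in[k_0,(1+\eta)k_0]$.

**Step 1 (a frequency with small $Y$).** The first marginal of $\gamma$ is bounded by $\sqrt{\mathcal I_1}$. Plancherel's theorem in $x_1$ and Cauchy–Schwarz in the other variables give
$$\operatorname{av}\Big|\int e^{ikx_1}f\sqrt\gamma\,dx\Big|^2\le\frac C{k_0}\int f^2dx .$$
Let $p=\sqrt{\rho_s}-\sqrt\gamma$. On the support of $b$, we have $\int p^2\le K(s)\le C\sigma$. Decompose
$$\rho_s=\gamma+2p\sqrt\gamma+p^2,\qquad\rho_sv_1=(\sqrt{\rho_s}\,v_1)\sqrt\gamma+(\sqrt{\rho_s}\,v_1)\,p .$$
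Since $\partial_1^2\gamma\in L^1$, we have $|\hat\gamma(k)|\le Ck^{-2}$. Also $\partial_s\hat\rho_s(k)=ik\int e^{ikx_1}\rho_sv_1$. Therefore
$$\operatorname{av}|\hat\rho_s|^2\le C\Big(k_0^{-4}+\frac\sigma{k_0}+\sigma^2\Big),\qquad\operatorname{av}|\partial_s\hat\rho_s|^2\le C(k_0+k_0^2\sigma)\|v_s\|^2 .$$
Now $\int\dot b^2\le C/\sigma$, and $\int b^2E\le C\sigma$ by (C.4). So
$$\operatorname{av}Y^2\le C\Big(\frac1{\sigma k_0^4}+\frac1{k_0}+\sigma+k_0\sigma+k_0^2\sigma^2\Big)\le C\sigma^{1/3}.$$
Choose $k$ in the averaging interval with $Y^2\le C\sigma^{1/3}$.

**Step 2 (summing over scales).** We have $1/(k^2\sigma)\le\varepsilon+\sigma^{1/3}$ and $\varepsilon^2k^2\sigma\le(1+\eta)^2\varepsilon$. Hence
$$N^2\le(1+\eta)^2(2+\eta)\varepsilon+C\sigma^{1/3}.$$
By (D.1) and Young's inequality,
$$\int\omega(s'/\sigma)^2\,d\theta(s')\le(1+\eta)^3(2+\eta)\,\varepsilon+C\sigma^{1/3}.$$
Integrate against $d\sigma/\sigma$ over $[s/\Lambda,\Lambda r]$, where $r\le s_0/\Lambda^2$. The left side becomes at least $\theta([s,r])$, and the interval has logarithmic length at most $\log(1/s)$. Taking $\eta$ small proves (D.2). ∎

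### D.3. Proof of Theorem 2(1)

Let $\bar B(s)=\int V\circ X_s\,d\gamma$. Then $|\bar B''|\le C$, and integration by parts gives $\bar B'(0)=\lambda_+$. By Theorem 1, $|B-\bar B|\le C\sqrt\varepsilon$. The mean of $\dot B$ over $[r/2,r]$ is therefore $\lambda_++O(r+\sqrt\varepsilon/r)$.

By (C.4), $\int_0^r|R|\le Cr$. So (C.3) gives, for $r\le s_0$ and almost every $s<r/2$,
$$\dot B(s)=\lambda_+-\frac2r\int_{r/2}^r\Big(\int_{(s,s']}w\,d\theta\Big)ds'+O\Big(r+\frac{\sqrt\varepsilon}r\Big). \tag{D.3}$$
On $(0,r]$ we have $w=\mathcal I_1+O(r)$. Apply (D.2) with a parameter $\beta'$, integrate (D.3) from $0$ to $s$, and use $K\ge B-\ell$. This gives
$$\frac{K(s)}s\ge\delta-(\mathcal I_1+Cr)\Big[(2+\beta')\varepsilon\Big(1+\log\frac1s\Big)+C_{\beta'}r^{1/3}\Big]-C\Big(r+\frac{\sqrt\varepsilon}r\Big).$$
Choose $\beta'$, then $r$, then $\varepsilon_\beta$ sufficiently small, and put $s_\beta=r/2$. ∎

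## E. Termination

### E.1. A truncated likelihood moment

For a density $\rho$, put
$$g=\log(\rho/\gamma),\qquad\tau=\tanh g,\qquad F(\rho)=\int\tau^2\rho .$$

**Lemma E.1.** *Suppose that $\mathrm{KL}(\rho\|\gamma)\le Cs$, where $s\le\frac12$. Then*
$$F(\rho)\le Cs,\qquad\int\tau^2(1+|x|^2)\rho\le Cs\log\frac1s . \tag{E.1}$$
*If also $\log\rho\in W^{2,\infty}_{\rm loc}$ and $\|\nabla S\|<\infty$, then*
$$\mathcal I(\rho|\gamma)\le C\sqrt{F(\rho)}\,\|\nabla S\|+C\sqrt s\log\frac1s . \tag{E.2}$$

*Proof.* The bound on $F$ follows from $g-1+e^{-g}\ge c\tanh^2g$. The entropy inequality $\int f\rho\le\mathrm{KL}(\rho\|\gamma)+\log\int e^fd\gamma$ and (S1) give
$$\int_{|x|>A}(1+|x|^2)\rho\le Cs+Ce^{-cA^2}.$$
Split integrals at $A^2=C\log(1/s)$. This proves the second bound in (E.1), and also
$$\int|\tau|(1+|x|^2)\rho\le C\sqrt s\log\frac1s .$$

For a cutoff $\chi$, we have $\int\chi^4|S|^4\rho=-\int\nabla\cdot(\chi^4|S|^2S)\,\rho$. Young's inequality gives $\int\chi^4|S|^4\rho\le C(\|\nabla S\|^2+\|\nabla\chi\|_\infty^4)$. Hence $\int|S|^4\rho\le C\|\nabla S\|^2$.

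Another integration by parts gives
$$\int(1-\tau^2)|\nabla g|^2\rho=-\int\tau\,(\Delta g+S\cdot\nabla g)\rho .$$
Since $\nabla g=S+\nabla V$, it follows that
$$\mathcal I(\rho|\gamma)\le C\int|\tau|\big(|\nabla S|+|S|^2+1+|x|^2\big)\rho .$$
Cauchy–Schwarz on the first two terms proves (E.2). ∎

Write $F(s)=F(\rho_s)$. Pinsker's inequality gives
$$\tfrac14\|\rho_s-\rho_{s'}\|_{L^1}^2\le K(s)+K(s')-2\,\mathrm{KL}\Big(\frac{\rho_s+\rho_{s'}}2\,\Big\|\,\gamma\Big).$$
Since $K$ is continuous and $\mathrm{KL}$ is narrowly lower semicontinuous, $s\mapsto\rho_s$ is continuous in $L^1$. The function $u\mapsto u\tanh^2(\log u)$ is Lipschitz, so $F$ is Lipschitz on $L^1$. Therefore $F(s)$ is continuous, and $F(\rho_s^h)\to F(s)$ uniformly as $h\to0$.

### E.2. Small multiplier implies small dissipation

**Lemma E.2.** *There is $C_0$ with the following property. Let $Q\subset(0,s_0)$ be an open interval with $C_0\Theta(Q)<\beta\varepsilon$, where $\beta\le\frac14$. Let $Q'\subset Q$ be a compact interval, and let $\bar I$ be the mean of $I$ over $Q'$. Then there are constants $h_n\downarrow0$ such that*
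$$\int_{Q'}\big(\|\nabla v^{h_n}\|^2+\varepsilon^2\|\nabla S^{h_n}\|^2\big)ds\le2\beta\varepsilon\bar I . \tag{E.3}$$

*Proof.* Put $Z(s,h)=\mathcal H(\rho_s^h)-H(s)$. By (F4), $\partial_hZ=I^h\ge c$ for $0<h\le1$. By (F2), $\partial_sZ=\langle S,v\rangle-\langle S^h,v^h\rangle$. Lemma A.1 applied to $v\pm\varepsilon S$ gives
$$|\partial_sZ(s,h)|\le\Gamma(s,h)/\varepsilon . \tag{E.4}$$

**Step 1 (a competitor with prescribed entropy).** Choose $z\in C_c^\infty(Q)$ with $0\le z\le1$, $z=1$ on $Q'$, and $\{z>0\}$ an interval. For small $\alpha>0$, define $h(s)$ by
$$Z(s,h(s))=\alpha z(s).$$
Then $0\le h\le C\alpha z$, and $\tilde\rho_s=\rho_s^{h(s)}$ has entropy $\tilde H=H+\alpha z$.

The bounds $\partial_hZ\ge c$ and $|\partial_sZ|\le E/(2\varepsilon)$ show that $h$ is absolutely continuous. On compact subsets of $\{z>0\}$, $h$ is bounded below and $|\partial_sZ|\le|\dot H|+\|v\|\sqrt{d/(2h)}$. So $\dot h^2I^h$ is locally integrable there, and (A.3) applies. Since $\dot{\tilde H}$ is bounded on $Q$ and $I^h\ge c$, (A.3) gives $\|\tilde v\|^2\le\|v\|^2+C$. Thus $\tilde\rho$ is a path of bounded action.

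**Step 2 (comparison).** By (F2), $\dot hI^h=\alpha\dot z-(\partial_sZ)(s,h(s))$. By (E.4), this tends to zero almost everywhere as $\alpha\to0$. Then (A.3) and dominated convergence give $\|\tilde v\|^2\to\|v\|^2$ and $\tilde I\to I$ in $L^1(0,1)$. Also $\tilde M\to M$ uniformly. After integrating its last term by parts, we obtain $L_{\tilde\rho}(z)\to L_\rho(z)\le\theta(Q)$.

By (A.2)–(A.3),
$$\mathcal J(\tilde\rho)-\mathcal J(\rho)\le-\int\Gamma(s,h(s))\,ds+\int h\,d(-\ddot H)-\alpha\int h\ddot z\,ds .$$
The last term is $O(\alpha^2)$. Applying (C.1) with $y=\alpha z$ gives, for all small $\alpha$,
$$\int_{Q'}\Gamma(s,h(s))\,ds\le\alpha\big(C_0\Theta(Q)+o(1)\big)\le\beta\varepsilon\alpha . \tag{E.5}$$

**Step 3 (constant smoothing time).** Choose $s_1\in Q'$ with $I(s_1)\le\bar I$. For small $r>0$, set $\alpha=2Z(s_1,r)\le2r\bar I$.

At each $s\in Q'$ with $Z(s,r)\le\alpha$, we have $r\le h(s)$ and hence $\Gamma(s,r)\le\Gamma(s,h(s))$. By (E.4)–(E.5), the integral of $|\partial_sZ(s,r)|$ over these times is at most $\alpha/4$. Since $Z(s_1,r)=\alpha/2$, the function $Z(\cdot,r)$ cannot reach $\alpha$ on $Q'$. Therefore
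$$\int_{Q'}\Gamma(s,r)\,ds\le2\beta\varepsilon r\bar I .$$
By (A.2), some smoothing time in $(0,r)$ satisfies (E.3). ∎

### E.3. Each halving of $F$ uses multiplier mass

**Lemma E.3.** *For each $a>0$ there are $\kappa_a,\sigma_a>0$ with the following property. Let $\sigma\le\sigma_a$, and let $Q$ be an open interval with $\overline Q\subset(0,\sigma]$. If $K(s)\ge as$ on $Q$ and $\Theta(Q)\le\kappa_a\varepsilon$, then*
$$\max_{\overline Q}F\ge c\,\varepsilon|Q|,\qquad\min_{\overline Q}F\ge\tfrac12\max_{\overline Q}F-C\sigma^{4/3}. \tag{E.6}$$

*Proof.* Put $\kappa_a=\beta/(2C_0)$, with $\beta\le\frac14$ chosen below. Take $Q'$, $\bar I$ and $h_n$ as in Lemma E.2, and let $\hat F=\max_{Q'}F$. For $h\le s$, we have $\mathrm{KL}(\rho_s^h\|\gamma)\le K(s)+Ch\le Cs$, so Lemma E.1 applies to $\rho_s^h$.

By (F5) and (C.4), $\mathcal I(\rho_s|\gamma)\ge ca^2$ on $Q$ when $\sigma_a$ is small. This absorbs the error term in (E.2). It also gives $I\le2\mathcal I(\rho_s|\gamma)+C\le C_a\mathcal I(\rho_s|\gamma)$. Lower semicontinuity, Fatou's lemma and (E.3) now yield
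$$|Q'|\bar I\le C_a\liminf_n\int_{Q'}\sqrt{F(\rho_s^{h_n})}\,\|\nabla S^{h_n}\|\,ds\le C_a\Big(\frac{\beta\hat F|Q'|\bar I}\varepsilon\Big)^{1/2}.$$
That is,
$$\varepsilon|Q'|\bar I\le C_a\beta\hat F . \tag{E.7}$$

For $h=h_n$, the pair $(\rho^h,v^h)$ is smooth in space and solves the continuity equation. Let $\tau$ be computed from $\rho^h_s$. The chain rule, integrated against spatial cutoffs, gives
$$\frac d{ds}F(\rho_s^h)=2\int\tau(1-\tau^2)\big(v^h\cdot\nabla V-\nabla\cdot v^h\big)\rho_s^h .$$
By (E.1), the right side is bounded in absolute value by
$$C\sqrt{F(\rho_s^h)}\,\|\nabla v^h\|+C\|v\|\sqrt{s\log(1/s)} .$$
Integrate over $Q'$, use (E.3), (C.4) and (E.7), and let $n\to\infty$. We obtain
$$\operatorname{osc}_{Q'}F\le C\big(\beta\hat F\,\varepsilon|Q'|\bar I\big)^{1/2}+C\sigma^{4/3}\le C_a\beta\hat F+C\sigma^{4/3}.$$
Choose $\beta$ so that $C_a\beta\le\frac12$ both here and in (E.7). Since $\bar I\ge c$ by (F4), both claims hold on $Q'$. They extend to $\overline Q$ by continuity of $F$. ∎

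### E.4. Proof of Theorem 2(2)

Suppose that $K(s')>2as'$, and write $s'=\sigma^{5/4}$. We show that $s'>e^{-C_a/\varepsilon}$. Since $\varepsilon\le1$, we may assume that $\sigma$ is below any fixed threshold depending on $a$.

By (C.3) and concavity of $H$, we have $\ddot K\ge R$ on $(0,\sigma]$, and $\int_0^\sigma|R|\le C\sigma$. Since $K(0)=0$, it follows that
$$\frac{K(s)}s\ge\frac{K(s')}{s'}-C\sigma\ge a\qquad(s'\le s\le\sigma).$$

Cut $[s',\sigma]$ at quantiles of $\Theta$. By Lemma C.3, this produces $n\le C_a/\varepsilon$ intervals whose interiors each have $\Theta$-mass at most $\kappa_a\varepsilon$. Lemma E.3 applies to each of them.

The longest interval has length at least $\sigma/(2n)$, so $F\ge c\varepsilon\sigma/n$ at some point of it. Apply the second inequality in (E.6) successively, from that interval down to $s'$. Together with (E.1), this gives
$$C\sigma^{5/4}\ge F(s')\ge c\,2^{-n}\frac{\varepsilon\sigma}n-2C\sigma^{4/3}.$$
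Hence $\sigma^{1/4}\ge c\,2^{-n}\varepsilon/n>e^{-C_a/\varepsilon}$. Replacing $a$ by $a/2$ and enlarging $C_a$ completes the proof. ∎

## F. Proofs of the Corollaries

### F.1. Proof of Corollary 3

Fix $\beta\in(0,\delta/2)$ and put
$$s=\exp\Big(-\frac{\delta-2\beta}{(2\mathcal I_1+\beta)\,\varepsilon}\Big).$$
For small $\varepsilon$, Theorem 2(1) gives $K(s)\ge\beta s$. It suffices to show that $L_\varepsilon\ge c_\beta s^{-1/2}$ and then let $\beta\to0$. We may assume that $L_\varepsilon<\infty$.

**Score.** By (F5) and (C.4), $\mathcal I(\rho_s|\gamma)\ge c\beta^2$. Lemma E.1 gives
$$c\beta^2\le C\sqrt s\,L_\varepsilon+C\sqrt s\log(1/s),$$
which proves the claim.

**Velocity.** The claim is immediate if $L_\varepsilon s>\frac14$. Otherwise, uniqueness for the continuity equation with a Lipschitz field gives $\rho_s=(x+\xi)_\#\gamma$, where $x+\xi$ is the flow map. It satisfies
$$\|\nabla\xi\|_{\rm op}\le2L_\varepsilon s\le\tfrac12,\qquad\|\xi\|_{L^2(\gamma)}\le\int_0^s\|v\|\le Cs .$$
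Change variables and expand to second order. The linear term $\int(\nabla V\cdot\xi-\nabla\cdot\xi)\,d\gamma$ vanishes, so
$$\beta s\le K(s)=\int\big[V(x+\xi)-V(x)-\log\det(I_d+\nabla\xi)\big]d\gamma\le C(1+L_\varepsilon^2)s^2 .$$
Again $L_\varepsilon\ge c_\beta s^{-1/2}$. ∎

### F.2. Proof of Corollary 4

For fixed $\varepsilon$, Theorem 2(2) holds for every $a>0$, so $\dot K(0+)=0$. Put $r=\varepsilon^{1/4}$.

If $s^*=0$, then $\theta=0$, and (D.3) gives $\dot K(0+)\ge\delta-O(r)$. This is impossible for small $\varepsilon$. So $s^*>0$, and $\dot B(0+)=\dot H(0+)=\lambda$.

Now let $s\to0$ in (D.3). We have $w=\mathcal I_1+O(r)$ on $(0,r]$, and $\theta([r/2,r])\to0$ by (D.2). Hence $\mathcal I_1\,\theta((0,r])\to\lambda_+-\lambda=\delta$. ∎
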